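# Equally Strong Formulations for Bin Packing and Cutting Stock Can Be Exponentially Far Apart in Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulations of the bin packing and cutting stock problems are usually compared by their size and their continuous relaxation value. We compare them by the smallest branch-and-cut tree that proves optimality. We construct instances with $m$ item types and polynomial capacity on which the main pattern-based and pseudo-polynomial formulations have the same relaxation value, one bin below the optimum. On a first family, reflect closes the gap with at most $m$ leaves by branching on single variables, whereas arc-flow, one-cut and DP-flow need at least $2^{m^{1/8-o(1)}}$ nodes and cuts, even with arbitrary integer disjunctions and split cuts. On a second family, reflect and arc-flow exchange roles, when both order the items by decreasing width. On a third, all these pseudo-polynomial formulations are exponentially worse than the Gilmore–Gomory formulation. The bounds need no complexity assumption. They do not cover solvers that add variables or apply further symmetry or dominance reductions.

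Keywords: bin packing, cutting stock, arc-flow, reflect, equivalent models, branch-and-cut.

## 1 Introduction

In the *bin packing problem* (BPP), items of given widths must be placed in as few identical bins as possible. The *cutting stock problem* (CSP) describes the same task by item types and demands. Exact methods for both rely on two kinds of integer programs. *Pattern-based* formulations, which go back to Gilmore and Gomory (1961), have a variable for each way of filling a bin. *Pseudo-polynomial* formulations build a bin item by item. They include one-cut (Rao 1976, Dyckhoff 1981), arc-flow (Valério de Carvalho 1999) and DP-flow (Cambazard and O'Sullivan 2010). We refer to de Lima et al. (2022) for a survey.

Delorme and Iori (2017) ranked these formulations by their continuous relaxations. One-cut, arc-flow and the Gilmore–Gomory model always give the same bound (see also Martinovic et al. 2018). DP-flow and the proper pattern model share a stronger one. The same authors introduced *reflect*, which folds the arc-flow network at half the capacity and has far fewer variables.

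This ranking does not settle which formulation to solve. On the hardest benchmarks the relaxation is one bin short, and the effort goes into closing that gap. In the tests of Delorme and Iori, reflect solved all 50 ANI instances with 200 items and arc-flow solved 35, but arc-flow was faster on Hard28. Both failed on most ANI instances with 400 items. The gap can also be much larger than one bin (OpenAI 2026, Doron-Arad 2026, Ripatti 2026). We therefore ask whether a smaller formulation with the same bound is as good at proving optimality, and in particular whether folding the network has a price.

To separate the formulation from the solver, we measure the smallest tree that any branching rule could produce. Lower bounds for trees with general disjunctions were obtained by Dey et al. (2023) and, for systems of polynomial size, by Gläser and Pfetsch (2024). It is known that additional variables can strengthen cuts (Bodur et al. 2017) and shrink trees (Dey et al. 2021). Yamin et al. (2026) compare pattern and arc-flow models under cuts, enlarging the network to accommodate them. We know of no earlier superpolynomial separation between the standard CSP formulations. Our contributions are the following:

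- Reflect and ordered arc-flow are exponentially incomparable. On suitable instances, either one has a linear-size tree with ordinary variable branching, while the other needs exponential effort with arbitrary disjunctions and split cuts.
- The Gilmore–Gomory formulation can be exponentially better than arc-flow and one-cut, and the proper pattern formulation exponentially better than DP-flow, although these are equivalent as relaxations.
- The dominance of the relaxations can be reversed. The Gilmore–Gomory formulation and reflect can both be exponentially better than DP-flow.
- Some instances of polynomial capacity need exponential trees in all these formulations.

Section 2 recalls the formulations and defines the trees, and Section 3 states the main theorem. Section 4 presents an auxiliary polytope, which Section 5 encodes in CSP instances. Section 6 bounds the trees of these instances, and Section 7 concludes. The proofs are in the appendix.

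## 2 The CSP, its formulations, and their trees

### 2.1 Problem description and notation

An instance has an even capacity $c$ and $m$ item types, with distinct integer widths $w_j<c$ and demands $d_j$. A *pattern* is a multiset of items of total width at most $c$. It is *proper* if it exceeds no demand, and *full* if its width is exactly $c$. A *fractional packing* gives nonnegative weights to patterns so that all demands are covered. Its value is the sum of the weights.

We write $L(F)$ for the continuous relaxation of a formulation $F$, and $z$ for its objective. All variables are nonnegative integers.

### 2.2 Pattern-based formulations

The Gilmore–Gomory formulation $F_{GG}$ has a variable for each pattern and minimizes their sum, subject to covering the demands. The formulation $F_{PR}$ keeps only the proper patterns.

### 2.3 Pseudo-polynomial formulations

*Arc-flow* ($F_{AF}$) sends $z$ units of flow from $0$ to $c$. It has an item arc $(d,d+w_j)$ whenever $d$ is a sum of item widths and $d+w_j\le c$. Loss arcs join consecutive vertices. The arcs of type $j$ must carry at least $d_j$ units.

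Call $d$ *admissible* for type $j$ if it is the total width of a multiset of items, none narrower than $w_j$, that forms a proper pattern with one more item of type $j$. *Ordered arc-flow* ($F_{OA}$) keeps only the item arcs with admissible tails. This is the usual reduction of Valério de Carvalho (1999).

*Reflect* ($F_{RE}$) is model (16)–(20) of Delorme and Iori (2017), on the graph of their Algorithm 7 with types scanned by decreasing width. Let $d$ be admissible for $j$, and let $e=c-d-w_j$.

- If $d+w_j\le c/2$, there is a *standard* arc $(d,d+w_j)$ of type $j$.
- If $d\le e<c/2$, there is a *reflected* arc $(d,e)$ of type $j$.

There are also standard loss arcs between consecutive vertices, and a reflected arc $(c/2,c/2)$ without an item. The standard flow starts at $0$, and each unit on a reflected arc absorbs one unit of it at each end of that arc. The objective is the flow on reflected arcs, and demands are imposed as in arc-flow. A bin is thus a reflected arc with two standard paths from $0$ to its ends.

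*One-cut* ($F_{OC}$) has a variable for each residual width $p$ and each item width $q<p$. It counts the pieces of width $p$ that are cut into $q$ and $p-q$. The pieces produced must cover both the demands and the pieces that are cut again.

*DP-flow* ($F_{DP}$) lists the individual items by non-increasing width. A vertex records the number of items scanned and the width packed, and an arc takes or skips the next item. Each item is taken by exactly one unit of flow.

A *layout* is the vector of variables that represents one bin: a column, a path, a reflected arc with its two paths, or a sequence of cuts. We use two standard facts.

**(P1)** Every proper pattern has a layout in every formulation. A fractional packing of proper patterns, with any choice of layouts, gives a solution of $L(F)$ of the same value. In $F_{DP}$, the layouts must also use each individual item with total weight one.

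**(P2)** For $F\ne F_{OC}$, flow decomposition writes every solution of $L(F)$ as a nonnegative combination of layouts. Their patterns form a fractional packing of the same value. A layout of a full pattern has no loss arc.

To obtain a layout in reflect, add the items by decreasing width to the currently shorter path. Reflect the first item that passes $c/2$, if any, and put the remaining items on the other path. In place of (P2), we need for one-cut only that its relaxation value equals that of $F_{GG}$ (Delorme and Iori 2017, Proposition 1).

### 2.4 Branch-and-cut trees

A *tree* for a rational polyhedron $P$ is a binary tree whose inner nodes carry disjunctions

$$\pi x\le\delta\quad\text{or}\quad\pi x\ge\delta+1,\qquad\pi,\delta\text{ integer}.\tag{1}$$

At each leaf, the inequalities on the path from the root must have no common solution in $P$. The size of the coefficients is not restricted. Let $T(P)$ be the minimum number of leaves.

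For an instance with optimum $z^*$, let $P(F)$ be the feasible region of $L(F)$ with the added constraint $z\le z^*-1$. We write $T(F)$ for $T(P(F))$.

A *split cut* is a rational inequality that is valid on both sides of a disjunction (1), given the current constraints. Examples are Chvátal–Gomory, zero-half, mixed-integer rounding and Gomory mixed-integer cuts, as well as reduced-cost fixing.

**Lemma 1.**

(a) *If branch-and-cut on $F$ proves optimality with $t$ leaves and $t'$ split cuts, then $T(F)\le t+2t'$.*

(b) *If an affine map with integer coefficients sends $P'$ into $P$, then $T(P')\le T(P)$.*

(c) *On every instance, $T(F_{PR})\le T(F)$ for each formulation $F\ne F_{DP}$ defined above.*

*Proof.* See Appendix A. □

## 3 Relations among models

We can now state the main result.

**Theorem 1.** *There are four infinite families of CSP instances, with $m$ item types, $O(m)$ items and capacity $O(m^9)$, that have the following properties. All seven formulations have polynomial size and the same integer relaxation value $B$. The optimum is $B+1$. The trees are as in the table.*

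| Family | $F_{RE}$ | $F_{OA}$ | $F_{DP}$ | $F_{AF}$, $F_{OC}$ | $F_{GG}$, $F_{PR}$ |
|---|---|---|---|---|---|
| 1 | small* | large | large | large | small |
| 2 | large | small* | small | large | small |
| 3 | large | large | large | large | small |
| 4 | large | large | large | large | large |

*"Small" means that there is a tree with at most $m$ leaves that branches on sums of variables, and an asterisk means that single variables suffice. "Large" means that*

$$T(F)\ge 2^{\Omega(m^{1/8}/\log^{5/4}m)}.\tag{2}$$

*Proof.* See Appendix F. □

By Lemma 1(a), bound (2) also holds for the number of nodes plus split cuts in any branch-and-cut run.

The instances encode a false statement: one can color a set of vertices with $k-1$ colors and select $k$ vertices of distinct colors. The selection and the coloring are described by different items, and the statement is hard to refute from these two descriptions. It becomes easy if one may branch on the number of selected vertices of each color, which is a sum of products.

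We create one bin for each vertex. Two of its four items record the color, and the other two record whether the vertex is selected. If a network mixes the two pairs in the right order, one of its arcs counts the selected vertices of a given color. If it can keep the pairs apart, no linear function of its variables does so. Reflect and arc-flow record different partial sums, so we can choose which of them gets the useful arc.

Several ingredients come from earlier work. That products shorten refutations of the clique–coloring principle is known in proof complexity (Grigoriev et al. 2002). The lower bound in Section 4 uses the method of Gläser and Pfetsch (2024). The cycles in Section 5 follow the truth-setting gadget of Garey and Johnson (1979). Related encodings in item widths appear in Caprara et al. (2015), Doron-Arad (2026) and Ripatti (2026).

## 4 A clique–coloring polytope

Let $r$ be large, let $V=\{1,\dots,r\}$, and let $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. Throughout, $u,v\in V$ are vertices, $\gamma\in\{1,\dots,k-1\}$ is a color, and $b\in\{0,1\}$. The variable $\alpha_{v1}$ says that $v$ is selected, and $\beta_{v\gamma}$ says that it has color $\gamma$.

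The polytope $Q$ consists of the nonnegative solutions of

$$\sum_v q_{iv}=1\quad(i=1,\dots,k),\qquad\alpha_{v0}+\sum_i q_{iv}=1,\qquad\alpha_{v0}+\alpha_{v1}=1,\tag{3}$$

$$\sum_\gamma\beta_{v\gamma}=1,\qquad\beta_{v\gamma}+\bar\beta_{v\gamma}=1,\tag{4}$$

$$y_e+\sum_\gamma y_{e\gamma}+s_e=1\qquad\text{for each pair }e=\{u,v\},\tag{5}$$

$$y+y'+x_1=1,\qquad y+y''+x_2=1,\qquad y+y'+y''+y'''=1.\tag{6}$$

Equations (6) are imposed for $(y,x_1,x_2)=(y_e,\alpha_{u0},\alpha_{v0})$ and for $(y,x_1,x_2)=(y_{e\gamma},\bar\beta_{u\gamma},\bar\beta_{v\gamma})$, each time with new variables $y',y'',y'''$. They imply $y\ge1-x_1-x_2$. For binary $x_1,x_2$, they have a binary solution with $y=(1-x_1)(1-x_2)$. Hence every point of $Q$ satisfies

$$\sum_v\alpha_{v1}=k,\qquad\alpha_{u1}+\alpha_{v1}+\beta_{u\gamma}+\beta_{v\gamma}\le3\quad(u\ne v).\tag{7}$$

By the pigeonhole principle, $Q$ has no integer point. It is not empty: take $q_{iv}=1/r$, $\beta_{v\gamma}=1/(k-1)$ and $y_e=y_{e\gamma}=0$, and solve for the other variables.

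Every equation has the form $\sum_{x\in S}x=1$, and we identify it with its set $S$ of variables. The total size $\sum_S|S|$ is $\Theta(kr^2)$, and it is at least $kr^2$.

**Lemma 2.** $T(Q)\ge2^{\Omega(r^{1/3}/\log^{4/3}r)}$.

*Proof.* See Appendix B. □

## 5 The instances

Each item type first receives an integer *size* and a *label*, which is an integer combination of independent symbols. Widths are derived from these afterwards. The Greek letters in the label columns below, together with $g_S$ and $g'_S$, denote independent symbols, with the exception of $\lambda_{xa}$.

### 5.1 Vertex items and other jobs

The following types are called *jobs*. Those of the classes $U,C,A,D$ are the *vertex items*.

| Type | Size | Label | Demand |
|---|---|---|---|
| $U_{v\gamma}$ | $\mu_U$ | $\kappa_1+\rho_v+\sigma_\gamma$ | $1$ |
| $C_\gamma$ | $\mu_C$ | $\kappa_2-\sigma_\gamma$ | $r$ |
| $A_{vb}$ | $\mu_A$ | $\kappa_3-\rho_v+b\tau$ | $1$ |
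| $D_b$ | $\mu_D$ | $-\kappa_1-\kappa_2-\kappa_3-b\tau$ | $r$ |
| $N_v$ | $60-\mu_U-\mu_C$ | $3\eta-\kappa_1-\kappa_2-\rho_v$ | $k-2$ |
| $N'_v$ | $60-\mu_A-\mu_D$ | $3\eta+\kappa_1+\kappa_2+\rho_v$ | $1$ |
| $E_{S1}$, $E_{S2}$, $E_{S3}$ | $20$ | $\eta+g_S$, $\ \eta+g'_S$, $\ \eta-g_S-g'_S$ | $1$ each |
| $H$ | $20$ | $\eta$ | $d_H$ |

Here $d_H=3\sum_S(|S|-1)+6r$. Families 1–3 differ only in the choice of four sizes, which sum to 64:

| Family | Sizes, in decreasing order |
|---|---|
| 1 | $\mu_U=34,\ \mu_C=12,\ \mu_D=10,\ \mu_A=8$ |
| 2 | $\mu_U=34,\ \mu_A=12,\ \mu_D=10,\ \mu_C=8$ |
| 3 | $\mu_U=19,\ \mu_C=17,\ \mu_A=15,\ \mu_D=13$ |

### 5.2 A cycle for each variable

The *step* of a job is the pair (size $-\,20$, label $-\,\eta$). We give each variable $x$ of $Q$ some triples of jobs:

- the triple $(E_{S1},E_{S2},E_{S3})$, for each equation $S$ that contains $x$;
- the *special* triple $(U_{v\gamma},C_\gamma,N_v)$, if $x=\bar\beta_{v\gamma}$;
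- the *special* triple $(A_{vb},D_b,N'_v)$, if $x=\alpha_{v,1-b}$.

The steps of each triple sum to zero. Fix an order of the triples of $x$. List their first members, then their second members, then their third members. This gives a cyclic sequence of jobs $J_{x1},\dots,J_{x\ell_x}$.

Let $(\mu_{xa},\lambda_{xa})$ be the sum of the steps of $J_{x1},\dots,J_{x,a-1}$. It depends only on $a$ modulo $\ell_x$. Only special triples affect $\mu_{xa}$, and in all three families $-22\le\mu_{xa}\le14$.

With $\ell=\sum_x\ell_x$, the remaining types are:

| Type | Size | Label | Demand |
|---|---|---|---|
| $P_{xa}$ | $25+\mu_{xa}$ | $\omega_1+\zeta_x+\lambda_{xa}$ | $1$ |
| $\bar P_{xa}$ | $18-\mu_{xa}$ | $\omega_2-\zeta_x-\lambda_{xa}-\eta$ | $1$ |
| $Z$ | $1$ | $-\omega_1-\omega_2$ | $\ell$ |

Set $B=\ell+r$. Family 4 omits the vertex items, the types $N_v$ and $N'_v$, and the special triples. It has $d_H=3\sum_S(|S|-1)$ and $B=\ell$. In every family, $m=\Theta(kr^2)$ and $m\ge kr^2$.

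### 5.3 Widths

Consider all differences between two sums of at most four labels, the empty sum included. There are $O(m^8)$ of them. We give the symbols positive integer values, one at a time, so that no nonzero difference evaluates to zero. Each difference forbids at most one value of its last symbol, so values of order $m^8$ suffice.

Let $\varphi$ be the resulting evaluation of labels. The absolute values of the coefficients of a label sum to $O(m)$. Hence there is an integer $M=O(m^9)$ with $|\varphi|<M/200$ on every label. Set

$$w=(100\cdot\text{size}+1)M+\varphi(\text{label}),\qquad c=6404M.$$

An item of larger size is wider, and a pattern has at most 63 items.

**Lemma 3.**

(a) *If a pattern has the same total width as a multiset of at most four items, then the two have the same cardinality and the same sum of labels.*

(b) *The types have distinct widths. The full patterns are exactly*

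- *the active patterns $\{P_{xa},\bar P_{x,a+1},J_{xa},Z\}$,*
- *the idle patterns $\{P_{xa},\bar P_{xa},H,Z\}$, and*
- *the vertex patterns $(v,\gamma,b)=\{U_{v\gamma},C_\gamma,A_{vb},D_b\}$.*

*Proof.* See Appendix C. □

A point of $Q$ has a *canonical packing*. It gives weight $x$ to each active pattern of the variable $x$, and weight $1-x$ to each of its idle patterns. It gives weight $\beta_{v\gamma}\alpha_{vb}$ to the vertex pattern $(v,\gamma,b)$. All these patterns are proper.

**Lemma 4.**

(a) *A canonical packing has value $B$ and meets every demand exactly. Every fractional packing has value at least $B$, and those of value $B$ use only full patterns.*

(b) *In Families 1–3, take a fractional packing of value $B$, and let $\psi_{v\gamma}$ be the weight of $(v,\gamma,1)$. Then*

$$\psi_{v\gamma}\le1,\qquad\sum_{v,\gamma}\psi_{v\gamma}=k,\qquad\psi_{u\gamma}+\psi_{v\gamma}\le\tfrac32\quad(u\ne v).\tag{8}$$

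(c) *The integer optimum is $B+1$.*

*Proof.* See Appendix D. □

## 6 Small and large trees

Let $Y_\gamma=\sum_v\psi_{v\gamma}$, which counts the selected vertices of color $\gamma$. By (8), the quantities $Y_\gamma$ and $\psi_{v\gamma}$ are all that we need to branch on. The key identities are

$$w(U_{v\gamma})+w(C_\gamma)\ \text{ and }\ w(A_{vb})+w(D_b)\ \text{ depend only on }v,\tag{9}$$

$$w(U_{v\gamma})+w(A_{v1})\ \text{ does not depend on }v.\tag{10}$$

In Family 1, the item $U_{v\gamma}$ is wider than $c/2$. Reflect puts it on the reflected arc and lays out $C,D,A$ from position $0$. The arc that places $D_1$ after $C_\gamma$ then carries exactly $Y_\gamma$. Ordered arc-flow lays out $U,C,D,A$, and by (9) it has forgotten the color when it reaches $D$.

In Family 2, ordered arc-flow lays out $U,A,D,C$. By (10), one arc of type $D_1$ carries $Y_\gamma$. Reflect lays out $A,D,C$, and it has forgotten $b$ when it reaches $C$.

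**Proposition 1.** *The entries "small" and "small\*" of Theorem 1 are correct.*

*Proof.* See Appendix E. □

We call a choice of layouts for the vertex patterns *separable* if the layout of $(v,\gamma,b)$ has the form $f_{v\gamma}+f'_{vb}$, for integer vectors $f_{v\gamma}$ and $f'_{vb}$. In Family 4 this condition is vacuous.

**Proposition 2.** *If the vertex patterns have separable layouts in $F$, then $T(F)\ge T(Q)$. For $F_{DP}$, the layouts of the patterns of vertex $v$ are required to use the $v$-th copies of $C_\gamma$ and $D_b$. Such layouts exist for every entry "large" of Theorem 1.*

*Proof.* See Appendix F. □

## 7 Conclusions and future research

Two CSP formulations with the same relaxation value can need very different amounts of search. Folding the arc-flow network may create a variable that settles the instance quickly, or it may remove one. In both cases, branching and split cuts on the worse formulation cannot make up the difference. Pattern variables can be exponentially more useful than the arcs of any of the standard networks.

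These are worst-case results on constructed instances. The small trees are explicit, but we do not claim that a default branching rule finds them. The lower bounds do not cover the introduction of new variables, further symmetry or dominance reductions, or cuts that have no short derivation by disjunctions.

We separated one-cut from ordered arc-flow and from reflect. We do not know whether it can be separated from the unordered model $F_{AF}$, or whether DP-flow can be exponentially better than ordered arc-flow. On the practical side, the useful variables in our instances count the bins that contain a given pair of items. It would be interesting to detect such counts automatically and add them to reflect during the search.

## Appendix A Proof of Lemma 1

(a) Every leaf of the run is empty once $z\le z^*-1$ is imposed. Scale a split cut to $ax\le a_0$ with integer data. At the node where it is valid (the root, for a global cut), branch on $ax\le a_0$ or $ax\ge a_0+1$. The first child continues the run. The second is closed with two leaves by the disjunction that defines the cut.

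(b) Substitute the map into each disjunction of a tree for $P$. The results have the form (1). A point of $P'$ that survived at a leaf would be mapped to a point of $P$ that survives at the same leaf.

(c) Fix a layout in $F$ for each proper pattern. By (P1), this defines a linear map with integer coefficients from $P(F_{PR})$ into $P(F)$. Now apply (b). □

## Appendix B Proof of Lemma 2

A *monotone real circuit* has gates that compute arbitrary nondecreasing real functions of one or two arguments. We encode a graph $G$ on $V$ by its edge indicators $G(e)$. For a $k$-set $K$, let $G_K$ have as edges the pairs inside $K$. For a coloring $\chi$ with at most $k-1$ colors, let $G_\chi$ have as edges the pairs with different colors.

**Theorem (Pudlák 1997).** *For $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$, a monotone real circuit that outputs 1 on every $G_K$ and 0 on every $G_\chi$ has $2^{\Omega((r/\log r)^{1/3})}$ gates.*

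We turn a tree for $Q$ with $T$ leaves into such a circuit. The argument, including the binary search, is that of Gläser and Pfetsch (2024). We give it in full because our polytope differs from theirs.

**Test vectors.** The *clique variables* are $q$, $\alpha$, $y_e$, and the auxiliary variables attached to $y_e$ in (6). The *coloring variables* are $\beta$, $\bar\beta$, $y_{e\gamma}$, and the auxiliary variables attached to $y_{e\gamma}$. Define two integer vectors.

- In $x^K$, the clique variables take the binary values that describe $K$, listed in increasing order. The coloring variables are zero, and $s_e=-G_K(e)$.
- In $x^\chi$, the coloring variables take the binary values that describe $\chi$. The clique variables are zero, and $s_e=G_\chi(e)$.

Write $Q$ as $Wx\le h$, with two rows for each equation. Define a vector $u(G)$ with one entry for each row. The entry is the right-hand side if the row involves only clique variables. It is $G(e)$ for the row $-s_e\le0$, and zero otherwise. The left-hand side of (5) equals 0 at $x^K$ and 1 at $x^\chi$. It follows that

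$$Wx^K\le u(G_K),\qquad Wx^\chi\le h-u(G_\chi).\tag{11}$$

**Invariant.** Consider a node whose path carries the inequalities $\pi_ix\le\delta_i$. We build a monotone real circuit $\Gamma(G,t)$, with one extra input $t_i$ for each inequality and with output in $\{0,1\}$, such that:

(i) $\Gamma(G_K,t)=1$ if $\pi_ix^K\le t_i$ for all $i$;

(ii) $\Gamma(G_\chi,t)=0$ if $\pi_ix^\chi\le\delta_i-t_i$ for all $i$.

At the root, this is a circuit to which Pudlák's theorem applies.

**Leaves.** Farkas' lemma gives multipliers $\lambda,\nu\ge0$ with $\sum_i\lambda_i\pi_i+\nu W=0$ and $\lambda\delta+\nu h<0$. Let $\Gamma=1$ exactly when $\lambda t+\nu u(G)\ge0$. Multiplying the first identity by $x^K$ and using (11) gives (i). Multiplying it by $x^\chi$ gives, under the hypothesis of (ii),

$$\lambda t+\nu u(G_\chi)\le\lambda\delta+\nu h<0.$$

This circuit needs at most $T+r^2$ gates.

**Inner nodes.** Let the children add $\pi x\le\delta$ and $-\pi x\le-\delta-1$, and let their circuits be $\Gamma_0$ and $\Gamma_1$. By symmetry, assume that the first child has no more leaves than the second.

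List all values $\pi x^K$ as $\theta_1\ge\dots\ge\theta_{2^p-1}$, with repetitions if necessary, where $p=r+1$. The indices $j$ with $\Gamma_0(G,t,\theta_j)=1$ form an initial segment $1,\dots,j^*$. Define

$$\Gamma(G,t)=\begin{cases}0&\text{if }j^*=0,\\ \Gamma_1(G,t,-\theta_{j^*})&\text{otherwise.}\end{cases}$$

For (i), let $\pi x^K=\theta_j$. Then $j^*\ge j$, so $-\pi x^K\le-\theta_{j^*}$ and $\Gamma_1$ outputs 1.

For (ii), suppose that $j^*\ge1$. Since $\Gamma_0(G_\chi,t,\theta_{j^*})=1$, we have $\pi x^\chi>\delta-\theta_{j^*}$. By integrality, $-\pi x^\chi\le-\delta-1+\theta_{j^*}$, so $\Gamma_1$ outputs 0.

Given $j^*$, two monotone gates and one copy of $\Gamma_1$ compute $\Gamma$. It remains to compute $j^*$, which we do one bit at a time. Let $I$ be the integer formed by the leading bits found so far. The next bit is $\Gamma_0(G,t,\theta)$, where $\theta$ is a function of $I$.

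Fix an increasing bijection $\phi:\mathbb R\to(0,1)$. Take a copy of $\Gamma_0$ in which a wire of value $y$ carries $I+\phi(y)$ instead. Each input wire of this copy is produced by one monotone gate. This includes $I+\phi(\theta)$, which increases with the integer $I$ however $\theta$ depends on it. A gate $g$ is replaced by

$$\bigl(I+\phi(y),\ I+\phi(y')\bigr)\longmapsto I+\phi\bigl(g(y,y')\bigr).$$

This map is nondecreasing on the pairs with equal integer parts. A bounded nondecreasing function on a subset of $\mathbb R^2$ extends to the whole plane, by taking the supremum of its values at smaller points. A last monotone gate turns $I+\phi(\text{bit})$ into $2I+\text{bit}$.

**Size.** If $\Gamma_0$ has $n_0\ge1$ gates, it reads at most $2n_0$ inputs, so one bit costs at most $4n_0$ gates. If $\Gamma_1$ has $n_1$ gates, then $\Gamma$ has at most $6pn_0+n_1$.

Let $\epsilon=\log_2(6p+1)$. For $T_0\le T_1$, convexity gives $6pT_0^\epsilon+T_1^\epsilon\le(T_0+T_1)^\epsilon$. By induction, the root circuit has at most $(T+r^2)T^\epsilon$ gates. As $\epsilon=O(\log r)$, Pudlák's theorem yields the lemma. □

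## Appendix C Proof of Lemma 3

(a) The terms $\varphi$ of at most $63+4$ items contribute less than $M$ in absolute value. Hence the two multisets have the same value of $100\cdot(\text{total size})+\text{cardinality}$. Both cardinalities are below 100, so they agree. The values of $\varphi$ then agree, and by the choice of $\varphi$ so do the label sums.

(b) In the same way, a pattern is full exactly when it has four items, total size 64 and label sum zero. The listed patterns satisfy these conditions.

Conversely, take a full pattern. The coefficients of $\omega_1$ and $\omega_2$ show that it has equally many items of the kinds $P$, $\bar P$ and $Z$. It therefore has none of them or one of each.

*None.* The coefficient of $\eta$ is zero for vertex items and positive for the other jobs, so all four items are vertex items. The symbols $\kappa_i$ force one item from each class. The symbols $\rho_v$, $\sigma_\gamma$ and $\tau$ then force a vertex pattern.

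*One of each.* The symbols $\zeta_x$ force a pattern $\{P_{xa},\bar P_{xa'},J,Z\}$ with a single variable $x$. The label of the step of $J$ equals $\lambda_{xa'}-\lambda_{xa}$. Distinct jobs have distinct labels, so $a'=a$ gives $J=H$.

Suppose that $a'\ne a$. Then $\lambda_{xa'}-\lambda_{xa}$ is the sum of the step labels over a nonempty proper segment of the cycle of $x$. The members of each triple are equally spaced in the cycle. Hence the numbers of members that different triples have in the segment differ by at most one.

Associate with the triple of $S$ the coefficients of $(g_S,g'_S)$, and with the special triple the coefficient of $\eta$. No other triple of $x$ affects this component. We observe the following.

- Two members of the triple of $S$ contribute $-g_S$, $-g'_S$ or $g_S+g'_S$. No step has such a component.
- Two members of the special triple contribute $-2\eta$ or $\eta$. In a step, the coefficient of $\eta$ is $-1$, $0$ or $2$.
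- One member of a triple makes its component nonzero. A step has at most one nonzero component.

So no triple has exactly two members in the segment. None has three either: the segment is proper, so some triple would then have exactly two. It follows that the segment has exactly one member. Thus $a'=a+1$ and $J=J_{xa}$, and the pattern is active.

Finally, a nonempty proper segment contains one or two members of some triple, so its sum is nonzero. The labels $\lambda_{xa}$ of one cycle are therefore distinct. All types then have distinct labels, and by (a) they have distinct widths. □

## Appendix D Proof of Lemma 4

(a) The canonical packing has value $B$, since each position of each cycle contributes one, as does each vertex pattern group $(v,\cdot,\cdot)$. It covers each $P_{xa}$ and $\bar P_{xa}$ once, and $Z$ exactly $\ell$ times. It covers $E_{Si}$ with weight $\sum_{x\in S}x=1$.

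The cycle of $\bar\beta_{v\gamma}$ uses $U_{v\gamma}$ and $C_\gamma$ with weight $1-\beta_{v\gamma}$. The vertex patterns of $v$ use them with weight $\beta_{v\gamma}$. So these demands are met exactly, and the same holds for $A_{vb}$ and $D_b$. The types $N_v$ and $N'_v$ are covered with weights $\sum_\gamma\bar\beta_{v\gamma}=k-2$ and $\alpha_{v0}+\alpha_{v1}=1$. The type $H$ is covered with weight

$$3\sum_S\sum_{x\in S}(1-x)+3\sum_{v,\gamma}\beta_{v\gamma}+3\sum_{v,b}\alpha_{vb}=d_H,$$

where the last two sums are absent in Family 4.

Since $Q\ne\emptyset$, the total width of the items is $Bc$. Every fractional packing therefore has value at least $B$. One of value $B$ uses only full patterns and meets every demand exactly.

(b) Take a fractional packing of value $B$. The item $P_{xa}$ lies in the idle pattern $a$ and the active pattern $a$. The item $\bar P_{xa}$ lies in the idle pattern $a$ and the active pattern $a-1$. Hence all active patterns of a cycle have the same weight, which we take as the value of its variable. The demands of the items $E_{S1}$ show that these values form a point of $Q$. This part of the argument also applies to Family 4.

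The demand of $U_{v\gamma}$ gives $\psi_{v\gamma}\le1-\bar\beta_{v\gamma}=\beta_{v\gamma}$. The demand of $A_{v1}$ gives $\sum_\gamma\psi_{v\gamma}=1-\alpha_{v0}=\alpha_{v1}$. Now (8) follows from (7).

(c) By the same argument, an integer packing in $B$ bins would give an integer point of $Q$. So the optimum exceeds $B$.

Choose $K$ and $\chi$ such that exactly one pair $e$ in $K$ is monochromatic. In the vector $x^K+x^\chi$ of Appendix B, change $s_e$ from $-1$ to $0$. The result is binary. It satisfies all equations except the equation $S$ of type (5) for $e$, which has two ones.

Form $B$ bins from this vector as in a canonical packing. They use $E_{S1},E_{S2},E_{S3}$ twice each and miss three copies of $H$. All other demands are met exactly. Delete the duplicates and put the three copies of $H$ in one more bin. □

## Appendix E Proof of Proposition 1

By (P2) and Lemma 4, every point of $P(F)$ decomposes into layouts of full patterns, and their weights satisfy (8).

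**The tree.** Suppose that each $\psi_{v\gamma}$ and each $Y_\gamma$ equals a fixed variable of $F$, or a fixed sum of variables, in every such decomposition. For $\gamma=1,\dots,k-1$ in turn, branch on $Y_\gamma\le1$ or $Y_\gamma\ge2$, and continue in the first child. The last such child is empty, because $\sum_\gamma Y_\gamma=k$.

Below $Y_\gamma\ge2$, branch on $\psi_{v\gamma}\le0$ or $\psi_{v\gamma}\ge1$ for $v=1,\dots,r$. End a path as soon as it has two inequalities of the second kind. Such a leaf is empty by (8). A path with fewer than two of them implies $Y_\gamma\le1$, so its leaf is empty as well.

This subtree has $\binom r2+r+1\le r^2$ leaves. The whole tree has at most $(k-1)r^2+1\le m$ leaves.

In $F_{GG}$ and $F_{PR}$, the weight $\psi_{v\gamma}$ is a variable and $Y_\gamma$ is a sum of variables. For the networks, we must make sure that paths cannot recombine in unintended ways.

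**Claim.** *Let $X'$ be a proper subset of a vertex pattern, and let $X$ be a pattern of the same width. If $Z\notin X$, then $X$ consists of vertex items of the same classes as $X'$. If $|X'|\le2$, then $Z\notin X$.*

By Lemma 3(a), $X$ and $X'$ have the same cardinality and the same label sum. The symbols $\omega_i$ show that $X$ has equally many items of the kinds $P$, $\bar P$ and $Z$. It has none of them if $Z\notin X$, and this must be the case if $|X|\le2$. The symbol $\eta$ then shows that $X$ consists of vertex items. The symbols $\kappa_i$ and the cardinality determine their classes. This proves the claim.

The claim has two consequences for paths without loss arcs that start at $0$ in $F_{OA}$ or $F_{RE}$.

First, the items of a vertex pattern appear on such a path in decreasing order. Indeed, let $X'$ be the set of items before a given one. The tail of its arc is admissible, so it is the width of a pattern $X$ with no narrower item. In particular $Z\notin X$. By the claim, $X'$ contains no class of smaller size.

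Second, consider an arc of a vertex item whose tail is the width of one or two items of a vertex pattern. By the claim, any full pattern laid out through this arc has at least two vertex items. By Lemma 3(b), it is a vertex pattern.

**Reflect in Family 1.** Since $w(U_{v\gamma})>c/2$, this item must lie on the reflected arc, and its only admissible tail is $0$. The other path is then $C_\gamma,D_b,A_{vb}$, in this order. Therefore:

- the standard arc of type $D_1$ with tail $w(C_\gamma)$ carries $Y_\gamma$;
- the standard arc of type $A_{v1}$ with tail $w(C_\gamma)+w(D_1)$ carries $\psi_{v\gamma}$.

**Ordered arc-flow in Family 2.** The path of a vertex pattern is $U_{v\gamma},A_{vb},D_b,C_\gamma$. Therefore:

- the arc of type $A_{v1}$ with tail $w(U_{v\gamma})$ carries $\psi_{v\gamma}$;
- the arc of type $D_1$ with tail $w(U_{v\gamma})+w(A_{v1})$ carries $Y_\gamma$.

The last tail is the same for all $v$ by (10). It differs between colors by Lemma 3(a).

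**DP-flow in Family 2.** Paths are ordered by construction. We use the same tails as in ordered arc-flow, and sum over the copies of the item taken. □

## Appendix F Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** First let $F\ne F_{DP}$. Fix a layout for each active and each idle pattern. Let $\Psi$ be the sum of these layouts, with the weights $x$ and $1-x$ of the canonical packing. Define

$$\Phi=\Psi+\sum_{v,\gamma}\beta_{v\gamma}f_{v\gamma}+\sum_{v,b}\alpha_{vb}f'_{vb}.$$

This is an affine function of the variables of $Q$, with integer coefficients. On $Q$ we have $\sum_\gamma\beta_{v\gamma}=\sum_b\alpha_{vb}=1$, and hence

$$\Phi=\Psi+\sum_{v,\gamma,b}\beta_{v\gamma}\alpha_{vb}\,(f_{v\gamma}+f'_{vb}).$$

So $\Phi$ is the canonical packing written in layouts. By (P1) and Lemma 4, it maps $Q$ into $P(F)$. Lemma 1(b) gives $T(F)\ge T(Q)$.

For $F_{DP}$, we must also assign individual copies to the types with demand above one.

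- Each $P_{xa}$ has its own copy of $Z$, used by both patterns that contain $P_{xa}$.
- The $v$-th copy of $C_\gamma$ is used by the vertex patterns of $v$ and by the cycle of $\bar\beta_{v\gamma}$. The $v$-th copy of $D_b$ is used by the vertex patterns of $v$ and by the cycle of $\alpha_{v,1-b}$.
- Fix $v$ and $i\in\{1,2,3\}$. The idle patterns at the $i$-th members of the special triples of the variables $\bar\beta_{v\gamma}$ have total weight one, and they share one copy of $H$. The same is done for the variables $\alpha_{vb}$. This uses $6r$ copies.

The remaining patterns that need a copy of $H$ or $N_v$ fall into groups. Each group has weights $1-x$ for $x$ in some equation $S$, and it receives $|S|-1$ copies. One kind of group consists of the idle patterns at the positions of a job $E_{Si}$. The other consists of the active patterns that contain $N_v$, with $S$ the equation $\sum_\gamma\beta_{v\gamma}=1$.

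Split the weight $1-x$ into the weights $x'$, for $x'\in S\setminus\{x\}$. For each $x'$, fix a bijection between $S\setminus\{x'\}$ and the copies of the group. The part $x'$ of the pattern of $x$ uses the copy assigned to $x$ by this bijection. Every copy is then used with total weight one. All weights are still affine with integer coefficients and nonnegative on $Q$, so the argument above applies.

It remains to exhibit separable layouts.

*Arc-flow and one-cut, Families 1–3.* Use the order $U,C,A,D$. The arcs or cuts of the first two items depend only on $(v,\gamma)$. By (9), the remaining ones depend only on $(v,b)$.

*Ordered arc-flow and DP-flow, Families 1 and 3.* Decreasing width puts $U$ and $C$ before $A$ and $D$, so the same reasoning applies. In DP-flow, split the path after the last item of class $C$ has been scanned.

*Reflect, Family 2.* Reflect $U_{v\gamma}$ at tail $0$, and use the path $A_{vb},D_b,C_\gamma$. The arcs of $A_{vb}$ and $D_b$ depend only on $(v,b)$. The arc of $U_{v\gamma}$ depends only on $(v,\gamma)$, and by (9) so does the arc of $C_\gamma$.

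*Reflect, Family 3.* Put $U_{v\gamma}$ on one path and reflect $C_\gamma$ at its end. Put $A_{vb},D_b$ on the other path. The reflected arc exists, because its tail has size 19 and its head has size 28, and $19<28<32$. By (9), this arc depends only on $(v,\gamma)$.

Family 4 has no vertex patterns, so the proposition applies to all seven formulations. □

**Proof of Theorem 1.** The instances have $4B=O(m)$ items and capacity $O(m^9)$. A pattern has at most 63 items, so the pattern-based formulations also have polynomial size.

By Lemma 4(a) and (P1), each relaxation has value at most $B$. For $F_{DP}$ we use the assignment of copies given above. By Lemma 4(a) and (P2), or the known equivalence in the case of one-cut, each has value at least $B$. The optimum is $B+1$ by Lemma 4(c).

The small trees are given by Proposition 1. For the large ones, combine Proposition 2 with Lemma 2. Since $m=\Theta(kr^2)=\Theta(r^{8/3}/\log^{2/3}r)$, we have

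$$r^{1/3}/\log^{4/3}r=\Theta\bigl(m^{1/8}/\log^{5/4}m\bigr),$$

which gives (2). □
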